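# A SHORT PROOF OF FINITE CONVERGENCE OF OUTER APPROXIMATION FOR GENERALIZED CONVEX ROBUST MINLPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuchlbauer proposed an inexact outer approximation algorithm for mixed-integer robust optimization with generalized convex constraints. It stops after finitely many iterations, either with a correct report of infeasibility or with a point that is feasible and optimal up to tolerances. This theorem assumes that the integer variables are bounded and that the subproblem solver returns valid cuts satisfying a stationarity equation.

We give a simpler proof under these assumptions. One inner product replaces the separate arguments for feasible and infeasible subproblems, and no auxiliary lemma is needed. The proof covers the linear objective of the original analysis and, without change, objectives that are $f^\circ$-pseudoconvex in the continuous variables.

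*2020 Mathematics Subject Classification.* 90C11, 90C17, 90C30.

*Key words and phrases.* outer approximation, finite convergence, robust optimization, generalized convexity.

## 1. INTRODUCTION

A robust constraint can be written as a single nonsmooth constraint on the worst case. If this worst case is known only approximately and some decisions are integer, the result is a mixed-integer nonlinear problem (MINLP) with inexact function values. Kuchlbauer [9] solves such problems by outer approximation, allowing generalized convex constraints. The main result there, [9, Theorem 4.5], states that the algorithm is finite and correct up to tolerances, provided that the subproblem solver returns valid cuts satisfying a stationarity equation. The present note simplifies its proof.

Outer approximation is due to Duran and Grossmann [5] and Fletcher and Leyffer [6]. It was extended to convex feasible sets described by non-convex functions in [2, 8], and it was combined with bundle methods in [4] and, for robust problems, in [11]. Its convergence is usually proved by showing that no integer assignment is visited twice, and this takes two arguments. The cuts from a feasible subproblem are shown to bound the objective, and those from an infeasible subproblem are shown to exclude the assignment. This division appears in [6], in [9, Lemma 4.4], in the abstract treatment [12, Section 2], and in the recent work [13, Section 6.2] and [14, Propositions 3.1 and 3.3]. An exact penalty variant in [6] avoids infeasible subproblems, but it is a different algorithm.

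Our contribution is to observe that one argument suffices for the algorithm of [9]. If an assignment came back, the master solution would be strictly better than the stored point *in the objective of the subproblem that produced that point*. It does not matter whether this objective is the cost or a distance, because the stationarity equation rules out every such improvement in the same way. Since only a sign is needed, we use neither the linearity of the cost nor the particular form of the subgradients of the norm, which enter the two computations in [9]. The two ways of stopping are also treated together, so the whole theorem has one short proof from the definitions.

The plan of excluding repeated assignments, and the device of cutting off the objective below the incumbent value, are classical [5, 6]. Multiplying a stationarity equation by a displacement is also standard and is done in both cases of [9, Lemma 4.4]. We claim only the reduction to a single computation and the wider class of objectives that comes with it.

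We close the introduction with the definitions that we need; see [1, 3].

**Definition 1.1.** For a locally Lipschitz function $f$, let
$$f^\circ(w;d):=\limsup_{v\to w,\ t\downarrow0}\frac{f(v+td)-f(v)}{t},\qquad \partial f(w):=\{g\mid g^Td\le f^\circ(w;d)\text{ for all }d\}.$$
The function is *$f^\circ$-pseudoconvex* if $f(w')<f(w)$ implies $f^\circ(w;w'-w)<0$. It is *$f^\circ$-quasiconvex* if $f(w')\le f(w)$ implies $f^\circ(w;w'-w)\le0$.

By definition, an $f^\circ$-pseudoconvex function satisfies
$$g\in\partial f(w),\quad f(w')<f(w)\quad\Longrightarrow\quad g^T(w'-w)<0. \tag{1}$$
For a convex function with its usual subdifferential, (1) follows from the subgradient inequality. Property (1) is the one underlying the quasi-subdifferential of Greenberg and Pierskalla [7].

**Definition 1.2.** The *normal cone* of a convex set $D$ at $w\in D$ is
$$N(D,w):=\{\zeta\mid \zeta^T(w'-w)\le0\text{ for all }w'\in D\}.$$

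## 2. ROBUST MINLPS VIA OUTER APPROXIMATION

Let $X\subseteq\mathbb R^{n_x}$ and $Y\subseteq\mathbb R^{n_y}$ be polyhedra, with $Y$ compact, and write $z=(x,y)$. Given constraint functions $V_1,\dots,V_n$ and an uncertainty set $\mathcal U$, put
$$V(z;u):=\max_{i\in[n]}V_i(z;u),\qquad H(z):=\max_{u\in\mathcal U}V(z;u).$$
The robust problem is
$$\min\ C(z)\quad\text{s.t.}\quad H(z)\le0,\quad z\in Z:=X\times(Y\cap\mathbb Z^{n_y}). \tag{P}$$

In the convergence analysis of [9], the objective $C$ is linear: the master problem is a mixed-integer linear problem, and the constant gradient $c_x$ appears in Assumption 4.2 and Lemma 4.4 there. We require only that $C(\cdot,y)$ is $f^\circ$-pseudoconvex for every $y$, and we denote its subdifferential by $\partial_xC$.

For an assignment $\hat y\in Y\cap\mathbb Z^{n_y}$, let $d_{\hat y}(y):=\|y-\hat y\|_1$. The two continuous subproblems are
$$\min\ \{C(x,\hat y)\mid H(x,\hat y)\le0,\ x\in X\}, \tag{NLP}$$
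$$\min\ \{d_{\hat y}(y)\mid H(x,y)\le0,\ (x,y)\in X\times Y\}. \tag{Proj}$$
Each iteration $L$ ends with a point $z_L=(x_L,y_L)$ and a vector $s_L=(\tilde\xi_L,\tilde\eta_L)$ obtained from one of them. After $K$ iterations, the master problem is
$$\min\ C(z)\quad\text{s.t.}\quad s_L^T(z-z_L)\le0\ \ (1\le L\le K),\quad z\in Z. \tag{MP$^K$}$$

## 3. THE OUTPUT OF THE SUBPROBLEM SOLVER

The subproblems are solved inexactly, with an approximate value $\tilde H$ in place of $H$. In [9], this is done by applying the bundle method of [10] to penalty formulations. The convergence theorem depends on the solver only through [9, Assumption 4.2], of which we need the following parts.

**Assumption 3.1.** The output with which iteration $K$ ends satisfies $z_K\in X\times Y$ and
$$s_K^T(z-z_K)\le0\quad\text{for every feasible point }z\text{ of (P)}. \tag{2}$$
Moreover, there are $\psi,\psi_X>0$, which may depend on $K$, such that the following holds.

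(a) If the output comes from (NLP) with $\hat y=\hat y_K$, then $y_K=\hat y_K$, $H(z_K)\le\tilde H(z_K)+\varepsilon_H^K$ for the reported tolerance $\varepsilon_H^K$, and
$$0=c_K+\psi\tilde\xi_K+\psi_X\zeta_K\quad\text{with}\quad c_K\in\partial_xC(z_K),\ \ \zeta_K\in N(X,x_K). \tag{3}$$

(b) If the output comes from (Proj) with $\hat y=\hat y_K$, then
$$0=(0,\alpha_K)+\psi s_K+\psi_X\zeta_K\quad\text{with}\quad\alpha_K\in\partial d_{\hat y_K}(y_K),\ \ \zeta_K\in N(X\times Y,z_K). \tag{4}$$

Conditions (2), (3) and (4) are (9), (11c) and (12c) of [9], together with the accompanying inclusions. The error bound in (a) follows from (11a) there, and condition (12a) there is not needed. Thus the hypothesis of [9] implies ours. As in [9, Theorem 4.5], it is a hypothesis on the solver, and we do not revisit whether a particular solver meets it.

Generalized convexity of the constraints enters through (2); see [9, Example 4.1]. Suppose that $V(\cdot\,;u)$ is $f^\circ$-quasiconvex and $V(z_K;u)\ge0$. Every feasible $z$ then satisfies $V(z;u)\le0\le V(z_K;u)$, so (2) holds for every $s_K\in\partial V(\cdot\,;u)(z_K)$.

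## 4. FINITE CONVERGENCE OF THE INEXACT ALGORITHM

We restate [9, Algorithm 1] in our notation. We make explicit that the first assignment is integer and that the returned point is an incumbent.

**Algorithm 1** (inexact outer approximation [9])

1. Choose $\varepsilon_{oa}>0$ and $\hat y_1\in Y\cap\mathbb Z^{n_y}$. Set $K:=0$, $\theta^0:=0$, $\Theta^0:=\infty$.
2. **while** (MP$^K$) is feasible and $\theta^K\le\Theta^K-\varepsilon_{oa}$ **do**
3. &emsp;Set $K:=K+1$.
4. &emsp;Call the solver on (NLP) with $\hat y=\hat y_K$ to obtain $z_K$, $s_K$, $\tilde H(z_K)$, $\varepsilon_H^K$.
5. &emsp;**if** $\tilde H(z_K)\le0$ **then**
6. &emsp;&emsp;Set $\Theta^K:=\min\{\Theta^{K-1},C(z_K)\}$.
7. &emsp;**else**
8. &emsp;&emsp;Call the solver on (Proj) with $\hat y=\hat y_K$ and overwrite $z_K$, $s_K$.
9. &emsp;&emsp;If $d_{\hat y_K}(y_K)>0$, set $\Theta^K:=\Theta^{K-1}$.
10. &emsp;&emsp;Otherwise, return to line 4 and enforce $\tilde H(z_K)=0$.
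11. &emsp;**end if**
12. &emsp;If (MP$^K$) is feasible, solve it. Let $\theta^K$ be its value and $\hat y_{K+1}$ the integer part of its solution.
13. **end while**
14. If $\Theta^K=\infty$, report infeasibility. Otherwise, return $z_{K^*}$, where $K^*$ is an iteration that executed line 6 and has $C(z_{K^*})=\Theta^K$.

As in [9], the calls in lines 4, 8, 10 and 12 are taken to deliver what they ask for. In particular, the output enforced in line 10 passes the test in line 5. Every iteration therefore makes at most three subproblem calls and obtains $\Theta^K$ from line 6 or line 9. We use the convention $\infty-\varepsilon_{oa}=\infty$.

**Theorem 4.1** (cf. [9, Theorem 4.5]). *Let $Y$ be compact, let $C$ be linear or, more generally, $f^\circ$-pseudoconvex in $x$, and let Assumption 3.1 hold. Then Algorithm 1 stops after at most $|Y\cap\mathbb Z^{n_y}|$ iterations. If it reports infeasibility, then (P) is infeasible. Otherwise, it returns a point $z_{K^*}\in Z$ that is $\varepsilon_H^{K^*}$-feasible and $\varepsilon_{oa}$-optimal, that is,*
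$$H(z_{K^*})\le\varepsilon_H^{K^*}\qquad\text{and}\qquad C(z_{K^*})<C(z)+\varepsilon_{oa}\ \text{ for every feasible point }z\text{ of (P)}.$$

*Proof.* Let $R^K$ be the set of feasible points $z$ of (MP$^K$) with $C(z)\le\Theta^K-\varepsilon_{oa}$. The loop continues exactly when $R^K\neq\emptyset$, and $\hat y_{K+1}$ is then the integer part of a point of $R^K$.

Suppose that $z=(x,\hat y_L)\in R^K$ with $L\le K$. Then $z$ is strictly better than $z_L$ in the objective of the subproblem that produced $z_L$: either $C(z)<\Theta^K\le C(z_L)$ by line 6, or $d_{\hat y_L}(\hat y_L)=0<d_{\hat y_L}(y_L)$ by line 9. Multiply the equation of that subproblem, (3) or (4), by $z-z_L$, and call its first vector $g_L$. (For (3), we have $z-z_L=(x-x_L,0)$, so we may pad $c_L$ and $\zeta_L$ with zeros and replace $\tilde\xi_L$ by $s_L$.) This gives the contradiction
$$0=\underbrace{g_L^T(z-z_L)}_{<0\text{ by (1)}}+\psi\underbrace{s_L^T(z-z_L)}_{\le0\text{ by cut }L}+\psi_X\underbrace{\zeta_L^T(z-z_L)}_{\le0\text{ as }z\in X\times Y}<0. \tag{5}$$

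So no assignment is visited twice, and the loop ends with $R^K=\emptyset$ for some $K\le|Y\cap\mathbb Z^{n_y}|$. By (2), every feasible point $z$ of (P) is feasible for (MP$^K$), and hence $C(z)>\Theta^K-\varepsilon_{oa}$. If $\Theta^K=\infty$, no such point exists. Otherwise, $\Theta^K=C(z_{K^*})$ with $z_{K^*}\in Z$, and Assumption 3.1(a) and line 5 give $H(z_{K^*})\le\varepsilon_H^{K^*}$. $\square$

**Remark 4.2.** If iteration $L$ ends with a projection, then (NLP) with $\hat y=\hat y_L$ is in fact infeasible. Indeed, a feasible point $z=(x,\hat y_L)$ would satisfy cut $L$ by (2), and (5) would apply to it. In [9, Section 3], this fact is drawn from an exact penalty theorem, which uses the Cottle constraint qualification and pseudoconvexity of the penalized objective. Once Assumption 3.1 holds, neither is needed.

## 5. AN EXAMPLE

The proof uses conditions (2), (3) and (4) and the pseudoconvexity of the objective. We illustrate the algorithm and then show that none of these four can be omitted. Let $\varepsilon_{oa}=1$, $X=Y=[0,2]$, $\mathcal U=[\tfrac12,1]$, and
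$$C(x,y)=-x-x^3-2y,\qquad V(x,y;u)=\arctan\bigl(u(x+y)-\tfrac32\bigr).$$
The objective is not convex, but it is $f^\circ$-pseudoconvex in $x$ because its derivative in $x$ is negative. A point of $Z$ is feasible if and only if $x+y\le\frac32$. The optimal value is $-\frac{39}8$, attained at $(\frac32,0)$. We evaluate $H$ exactly.

Start with $\hat y_1=2$. The projection gives $z_1=(0,\frac32)$ and $s_1=(1,1)$, and (4) holds with $\alpha_1=-1$, $\zeta_1=(-1,0)$ and $\psi=\psi_X=1$. The master problem then proposes $\hat y_2=0$. The output $z_2=(\frac32,0)$, $s_2=(1,1)$ satisfies (3) with $\psi=\frac{31}4$ and $\zeta_2=0$, and the algorithm stops at the optimum.

*Without (2).* Start with $\hat y_1=1$ and return $z_1=(\frac12,1)$, $s_1=(1,-2)$. Equation (3) holds with $\psi=\frac74$ and $\zeta_1=0$, but the cut removes all points of $Z$ with $y=0$. After the above projection for $\hat y_2=2$, the algorithm returns $z_1$. Its value $-\frac{21}8$ exceeds the optimum by more than $\varepsilon_{oa}$.

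*Without (3).* Replace $Y$ by $\{0\}$ and always return $z_K=(\frac32,0)$, $s_K=0$. Then $\theta^K=-10\le\Theta^K-\varepsilon_{oa}$ for all $K\ge1$, so the algorithm never stops.

*Without (4).* Start with $\hat y_1=2$ and let every projection return $s_K=0$. The master solution is $(2,2)$ in every iteration, and the algorithm never stops.

*Without pseudoconvexity.* Take instead $X=[-1,1]$, $Y=\{0\}$, $C=-x^3$ and $H=x^3$. Both functions are $f^\circ$-quasiconvex. The exact solution $z_K=(0,0)$ with $s_K=\nabla H(z_K)=0$ and $\zeta_K=0$ satisfies Assumption 3.1. Yet $\theta^K=-1\le\Theta^K-\varepsilon_{oa}$ for all $K\ge1$, so the algorithm never stops.

## 6. CONCLUSION

With bounded integer variables and a solver that returns valid cuts satisfying a stationarity equation, finite convergence of the algorithm of [9] follows from the single sum (5). The optimality cuts and the projection cuts work for the same reason: each removes the points with the current assignment that would improve on its own subproblem's output. The argument extends from linear to $f^\circ$-pseudoconvex objectives, and Section 5 shows that the theorem does not extend to all $f^\circ$-quasiconvex ones.

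## REFERENCES

[1] Bagirov, A., Karmitsa, N., and Mäkelä, M. M. *Introduction to nonsmooth optimization.* Springer, Cham, 2014.

[2] Bonami, P., Cornuéjols, G., Lodi, A., and Margot, F. "A Feasibility Pump for mixed integer nonlinear programs". In: *Math. Program.* 119.2 (2009), pp. 331–352.

[3] Clarke, F. H. *Optimization and nonsmooth analysis.* Second edition. SIAM, Philadelphia, 1990.

[4] Delfino, A. and Oliveira, W. de. "Outer-approximation algorithms for nonsmooth convex MINLP problems". In: *Optimization* 67.6 (2018), pp. 797–819.

[5] Duran, M. A. and Grossmann, I. E. "An outer-approximation algorithm for a class of mixed-integer nonlinear programs". In: *Math. Program.* 36.3 (1986), pp. 307–339.

[6] Fletcher, R. and Leyffer, S. "Solving mixed integer nonlinear programs by outer approximation". In: *Math. Program.* 66.3 (1994), pp. 327–349.

[7] Greenberg, H. J. and Pierskalla, W. P. "Quasi-conjugate functions and surrogate duality". In: *Cahiers Centre Études Rech. Opér.* 15 (1973), pp. 437–448.

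[8] Hamzeei, M. and Luedtke, J. "Linearization-based algorithms for mixed-integer nonlinear programs with convex continuous relaxation". In: *J. Global Optim.* 59.2-3 (2014), pp. 343–365.

[9] Kuchlbauer, M. "Outer approximation for generalized convex mixed-integer nonlinear robust optimization problems". Preprint, CRC TRR 154.

[10] Kuchlbauer, M., Liers, F., and Stingl, M. "Adaptive bundle methods for nonlinear robust optimization". In: *INFORMS J. Comput.* 34.4 (2022), pp. 2106–2124.

[11] Kuchlbauer, M., Liers, F., and Stingl, M. "Outer approximation for mixed-integer nonlinear robust optimization". In: *J. Optim. Theory Appl.* 195.3 (2022), pp. 1056–1086.

[12] Lubin, M., Yamangil, E., Bent, R., and Vielma, J. P. "Polyhedral approximation in mixed-integer convex optimization". arXiv:1607.03566, 2016.

[13] Tamm, E. and Kronqvist, J. "Separation, constraint qualifications, and cycling in outer approximation". arXiv:2606.26897, 2026.

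[14] Wei, Z., Liu, H.-Y., and Zeng, B. "New outer approximation algorithms for nonsmooth convex MINLP problems". arXiv:2602.04122, 2026.
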